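\documentclass[a4paper]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,epigraph,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propos}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Information Coordinates and their Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far information functions specify a probability law. Baudot, Tapia, Bennequin and Goaillard \cite{BTBG} proved that the joint entropies of $n$ binary variables fix their law up to a finite ambiguity. We extend these coordinates to any $n\geq2$ finite variables with $N$ joint values, using $N-1$ entropies of truncated variables, and we find all the generic values of the ambiguity: they are exactly the multiples of $2^n$ from $2^n$ to $2^{N-1}$. Large values are the rule. With probability tending to one, a uniformly random law of $n$ bits has the same joint entropies as at least $(2e/\pi)^{(1-o(1))2^{n-1}}$ other laws. Nevertheless, for all alphabets, one additional entropy identifies almost every law. We also refine the independence criterion of \cite{BTBG}: after a generic noisy reading of the variables, each mutual information $I_k$, taken alone, vanishes exactly when its $k$ variables split into two independent groups.
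\end{abstract}

\epigraph{\textit{``A difference which makes a difference''}}{Gregory Bateson}

\tableofcontents

\section{Introduction}

This article studies what is lost when a probability law is replaced by a list of entropies. We consider variables $X_1,\dots,X_n$ with values in finite sets $E_1,\dots,E_n$ of cardinalities $N_1,\dots,N_n$. Their law $P$ is a point of a simplex $\Delta$ of dimension $N-1$, where $N=N_1\cdots N_n$. Each non-empty face $I\subset[n]=\{1,\dots,n\}$, of cardinality $k$, carries a joint entropy $H(X_I)$ and a mutual information $I_k(X_I)$. The two families determine each other. They form the \emph{landscapes} used in \cite{BTBG} to analyse data. Two questions arise: what does a zero of the landscape mean, and how many laws have a given landscape?\\

The higher mutual informations go back to McGill (1954) \cite{McGill} and Hu Kuo Ting (1962) \cite{Hu}. Te Sun Han studied their linear structure and their behaviour near independence \cite{Han75,Han80}. Walsh and Weber (2011) gave a finite recursive algorithm that decides whether a vector is the entropy vector of binary variables \cite{WW}. For larger alphabets, James and Crutchfield exhibited laws of very different structure with equal entropies \cite{JC}. Thakor, Chan and Grant characterized a law up to relabelling by entropies, after adjoining one auxiliary variable for each binary partition of its support \cite{TCG}; in their problem, unlike ours, the construction of the auxiliary variables is not supposed known.

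The closest work is that of Baudot, Tapia, Bennequin and Goaillard \cite[Theorems 2.2--2.4]{BTBG}. They proved that independence is equivalent to the simultaneous vanishing of the $I_k$, $k\geq2$, that the entropies of \emph{binary} variables determine the law up to a finite ambiguity, and that the entropies have generically independent gradients for all alphabets. Their recursion makes at most two choices per face, so the bound $2^{2^n-1}$ is implicit in it. They computed the generic values of the ambiguity for $n=2$, namely $4$ and $8$. They also asked for a better understanding of the partially defined permutations that relate laws with equal entropies.\\

We first refine the independence criterion into a statement about each face separately (Theorem \ref{thm_split}).

Second, we remove the binary hypothesis from the theorem on coordinates. The $2^n-1$ usual entropies are too few when $N>2^n$. We complete them into a family of exactly $N-1$ entropies, whose ambiguity is at most $2^{N-1}$ and whose Jacobian is an explicit product (Theorem \ref{thm_coord}). We then prove a rigidity property of the partial permutations, and deduce that one more entropy removes the ambiguity almost everywhere (Theorem \ref{thm_one}).

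Third, we compute the ambiguity, which is the main contribution. For every $n\geq2$ and all alphabets, the values it takes on open sets are exactly
\[
2^n,\quad 2\cdot2^n,\quad 3\cdot 2^n,\quad\dots,\quad 2^{N-1}
\]
(Theorem \ref{thm_values}). For binary variables and large $n$, it exceeds $1.315^{N}$ on all but a vanishing fraction of the simplex (Theorem \ref{thm_typical}). The probabilistic estimates behind this last result are proved in Section \ref{methods}.

\section{Results}

\subsection{Entropy and Information functions of truncated variables}

Throughout, $n\geq2$, $E_i=\{0,\dots,N_i-1\}$ with $N_i\geq2$, and $\Delta$ is the closed simplex of laws on $E=\prod E_i$. Logarithms are natural, $\phi(t)=t\ln t$, and
\[
H(P)=-\sum_x\phi(P(x)),\qquad I_k(X_I)=\sum_{J\subset I}(-1)^{|J|-1}H(X_J)\quad(k=|I|).
\]
Null sets refer to Lebesgue measure. On a connected open set, a non-zero real analytic function has a null set of zeros. Consequently, an analytic function that agrees at each point with one of finitely many analytic functions is identically equal to one of them. We call this the \emph{selection principle}.

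Order $E$ coordinatewise. Let $\omega$ be its largest element, $E^*=E\setminus\{0\}$, and $e_J$ the indicator vector of $J\subset[n]$. We write $e_i$ for $e_{\{i\}}$.

\begin{defin}
For $a\in E$, let $P_a$ be the law of $(\min(X_1,a_1),\dots,\min(X_n,a_n))$ and let $H_a=H(P_a)$. The \emph{entropy map} is $\cH=(H_a)_{a\in E^*}:\Delta\to\RR^{N-1}$. The \emph{ambiguity} $A(P)$ is the number of laws $Q\in\Delta$ with $\cH(Q)=\cH(P)$.
\end{defin}

Every $H(X_I)$ is one of the $H_a$. For binary variables there are no others, and $\cH$ is the map studied in \cite{BTBG}. The mutual informations of the variables $\min(X_i,a_i)$ with $a_i>0$ are related to the $H_a$ by an invertible triangular matrix, so they have the same ambiguity.

We use on $\Delta$ the affine coordinates $s_a=P(X\geq a)$, $a\in E^*$, and put $s_0=1$. By inclusion--exclusion,
\begin{equation}\label{masses}
P_a(x)=\sum_{J:\ x+e_J\leq a}(-1)^{|J|}s_{x+e_J}\qquad(x\leq a).
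\end{equation}
Thus knowing $P_a$ amounts to knowing the $s_b$ with $b\leq a$. For $a\neq0$, the coordinate $s_a$ occurs in $P_a$ only on the \emph{corner}
\[
B_a=\{a-e_J:\ e_J\leq a\},
\]
with coefficient $(-1)^{|J|}$. We call a point of $B_a$ even or odd according to $|J|$; there are as many of each kind. Put
\[
\lambda_a=\sum_{x\text{ even}}\ln P_a(x)-\sum_{x\text{ odd}}\ln P_a(x),\qquad
\Lambda_a=\prod_{x\text{ even}}P_a(x)-\prod_{x\text{ odd}}P_a(x).
\]
When the corner masses are positive, $\lambda_a$ has the sign of the polynomial $\Lambda_a$, and
\begin{equation}\label{deriv}
\frac{\partial H_a}{\partial s_a}=-\lambda_a,\qquad
\frac{\partial^2H_a}{\partial s_a^2}=-\sum_{x\in B_a}\frac1{P_a(x)}<0.
\end{equation}

\begin{remark}
The $\lambda_a$ are known in the theory of contingency tables. For binary variables they are the multivariate logistic parameters of Glonek and McCullagh \cite{GM}. In general they are marginal interactions of continuation type \cite{BCF}.
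\end{remark}

\subsection{The splitting criterion}

A law \emph{splits} if $X_J$ is independent of $X_{[n]\setminus J}$ for some $J\neq\emptyset,[n]$. The equation $I_n=0$ does not imply this. For independent fair bits $U,V$, the triple $U,(U,V),V$ has $I_3=0$ and does not split. We show that noise destroys all such accidental zeros.

A \emph{reading} is a family $w$ of functions $w_i:E_i\to(0,1)$, that is, a point of an open cube. It produces bits $Y_1,\dots,Y_n$, independent given $X$, where $Y_i=1$ with conditional probability $w_i(X_i)$. Write $\mathcal I(P,w)=I_n(Y_1;\dots;Y_n)$. All the masses of $Y$ are positive, so $\mathcal I$ is analytic in $(P,w)$, even at the boundary of $\Delta$.

\begin{thm}\label{thm_split}
\begin{enumerate}
\item If $P$ splits, then $\mathcal I(P,w)=0$ for every $w$.
\item If $P$ does not split and $Q\neq P$, then $\mathcal I(P,w)\neq\mathcal I(Q,w)$ for almost every $w$. In particular $\mathcal I(P,w)\neq0$ for almost every $w$.
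\item There are readings $w^1,\dots,w^{2N-1}$ such that the map $P\mapsto(\mathcal I(P,w^j))_j$ vanishes exactly on the laws that split, and is injective on the others.
\end{enumerate}
\end{thm}

\begin{proof}
1) If $X$ splits along $J$, so does $Y$. Then $H(Y_K)=H(Y_{K\cap J})+H(Y_{K\setminus J})$ for all $K$, and the alternating sum over $K$ of each of these two terms is zero.

2) The probabilities $F^P_{J,y}(w)$ of the events $Y_J=y$ are polynomials in $w$, and
\begin{equation}\label{difference}
\mathcal I(P,w)-\mathcal I(Q,w)=\sum_{J,y}(-1)^{|J|}\big(\phi(F^P_{J,y}(w))-\phi(F^Q_{J,y}(w))\big).
\end{equation}
We single out $F=F^P_{[n],\mathbf1}=\sum_xP(x)\prod_iw_i(x_i)$, and first show that it is irreducible over $\mathbb C$. It is homogeneous of degree one in each block $w_i$. In a non-trivial factorization, the two factors therefore depend on complementary non-empty sets of blocks. Normalize both factors to be $1$ at $w=\mathbf 1$. Setting one set of blocks equal to $1$ then shows that the coefficients of the other factor form a marginal of $P$. So $P$ would split.

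Next, $F$ divides none of the other polynomials in \eqref{difference}. If $(J,y)\neq([n],\mathbf1)$, take $w_i\equiv y_i$ for $i\in J$ and $w_i\equiv0$ otherwise. At this point $F=0$ and $F^P_{J,y}=F^Q_{J,y}=1$. The remaining polynomial $F^Q_{[n],\mathbf1}$ has the same degree as $F$ and the same value at $\mathbf1$, and is not $F$.

By the Nullstellensatz, $F$ has a complex zero $w^*$ at which none of the others vanishes. Suppose that \eqref{difference} is identically zero on the cube, and fix a reading $w^0$. The identity extends holomorphically to the points $w^0+t(w^*-w^0)$ with $t\in\mathbb C$ small. Continue it along a loop based at $t=0$ that winds once around $t=1$ and around no other zero of our polynomials. The function $\ln F$ increases by $2\pi i\mu$ with $\mu\geq1$, and the other logarithms are unchanged. Hence $F(w^0)=0$, which is false. So \eqref{difference} is a non-zero analytic function of $w$. Taking for $Q$ a law that splits gives the second assertion.

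3) We use a dimension argument in the manner of Sontag \cite{Sontag}. The pairs $(P,Q)$ considered in 2) form a relatively open subset of $\Delta^2$. Cutting along the faces, we write it as a countable union of connected analytic manifolds of dimension at most $2N-2$. Pick a point in each. By 2), there is a reading $w^1$ for which \eqref{difference} is non-zero at all these points.

On a connected manifold, the zeros of a non-zero analytic function are covered by countably many connected analytic hypersurfaces: in charts, take the components of the sets where a partial derivative, of order $\geq0$, vanishes and its gradient does not. In dimension zero there are no zeros. We repeat the choice on these hypersurfaces to obtain $w^2$, and so on. After $2N-1$ steps no pair remains. Together with 1), this proves 3).
\end{proof}

\begin{remark}
Apply 1) and 2) to all the marginals of a given law. For almost every reading, and for every face $I$ with $k=|I|\geq2$,
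\[
I_k(Y_I)=0\iff X_I\text{ splits}.
\]
By induction on $n$, independence is the case in which all these faces split. The criterion of \cite{BTBG}, which needs no noise, describes that case; the equivalence above interprets every pattern of zeros.
\end{remark}

\subsection{Information coordinates for arbitrary finite variables}

Let $\sigma_a(P)$ be $+$ if $\Lambda_a(P)\geq0$, and $-$ otherwise. The next proof applies the one-variable concavity argument of the binary case \cite{WW,BTBG} to the family $(H_a)$.

\begin{thm}\label{thm_coord}
On $\Delta$, the coordinate $s_a$ is determined by the pairs $(H_b,\sigma_b)$ with $0\neq b\leq a$. In particular $A(P)\leq2^{N-1}$ for every law $P$. In the interior of $\Delta$,
\[
\det\Big(\frac{\partial H_a}{\partial s_b}\Big)_{a,b\in E^*}=\prod_{a\in E^*}(-\lambda_a).
\]
\end{thm}

\begin{proof}
Let $P,Q$ give the same pairs. By induction they have the same $s_b$ for $b<a$. Suppose that $s_a(P)<s_a(Q)$. Along the segment from $P_a$ to $Q_a$, the even corner masses increase, the odd ones decrease, and the other masses are constant. So the corner masses are positive inside the segment, and $\Lambda_a$ is strictly increasing. By Rolle's theorem and \eqref{deriv}, $\Lambda_a$ vanishes inside the segment. Hence $\Lambda_a(P)<0<\Lambda_a(Q)$, a contradiction.

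Since $H_a$ depends only on the $s_b$ with $b\leq a$, the Jacobian matrix is triangular. Its diagonal is given by \eqref{deriv}.
\end{proof}

Let $C$ be the union of the boundary of $\Delta$ and of the hypersurfaces $\Lambda_a=0$. It is a compact null set, outside which $\cH$ is a local diffeomorphism. In particular the gradients of the $H(X_I)$ are independent outside $C$, which makes \cite[Theorem 2.4]{BTBG} explicit. Moreover $\cH$ is analytic on each open face of $\Delta$. It follows that \emph{images and preimages of null sets under $\cH$ are null}.

\subsection{Transitions, and removal of the ambiguity}

We now study the partial permutations that preserve the entropies. Let $L$ be $E^*$ or $E^*\setminus\{\omega\}$. A point $s\in\RR^L$ is \emph{regular} if, for every $a\in L$, the masses \eqref{masses} are positive and $\lambda_a\neq0$.

\begin{defin}
A \emph{transition} is an analytic map $T=(T_a)_{a\in L}$, from an open box $U$ of regular points to the set of regular points, such that $H_a\circ T=H_a$ for all $a\in L$. We write $P_a$ for the masses at $s$, and $Q_a$ for those at $T(s)$.
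\end{defin}

The matrices whose $(a,b)$ entry vanishes unless $b\leq a$ form an algebra, closed under inversion. By the chain rule the Jacobian matrix of $T$ belongs to it. Therefore
\begin{equation}\label{local}
T_a\text{ is a function of }P_a\text{ alone.}
\end{equation}

\begin{lemma}\label{poles}
Let $m_j,m'_j$ be finitely many positive numbers, and let $\varepsilon_j,\varepsilon'_j$ be signs. If $\sum_j\phi(m_j+\varepsilon_jt)-\sum_j\phi(m'_j+\varepsilon'_jt)$ is constant for $t$ near $0$, then each $m'_j$ is one of the $m_l$.
\end{lemma}

\begin{proof}
The second derivative of the first sum is the rational function $\sum_j1/(m_j+\varepsilon_jt)$. Terms with the same pole $-\varepsilon_jm_j$ have the same residue $\varepsilon_j$, so no pole cancels. Thus the $m_j$ are the absolute values of its poles. The same holds for the second sum.
\end{proof}

\begin{lemma}\label{descent}
Let $T$ be a transition and $a\in L$.
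\begin{enumerate}
\item If $\partial T_a/\partial s_a$ is identically $1$ or identically $-1$, there is a map $\pi:B_a\to B_a$ such that $Q_a(x)=P_a(\pi x)$ on $U$ for all $x\in B_a$.
\item If $T_a=s_a$ on $U$, then $T_b=s_b$ on $U$ for all $0\neq b\leq a$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) Vary $s_a$ alone. By \eqref{local}, the $T_b$ with $b<a$ stay fixed. So only the corner masses of $P_a$ and $Q_a$ move, and they move at unit speed. Apply Lemma \ref{poles} to $H(P_a)=H(Q_a)$ at each point of $U$, and then the selection principle.

2) By iteration it suffices to treat $b=a-e_i\neq0$. Since $Q_a(a)=T_a=P_a(a)$, we have
\[
T_b=Q_a(a)+Q_a(b)=P_a(a)+P_a(\pi b).
\]
In $P_a$, move a little mass from $a$ to $b$. This leaves $P_b$ unchanged, hence also $T_b$. The right-hand side is unchanged only if $\pi b=b$. Thus $T_b=P_a(a)+P_a(b)=s_b$.
\end{proof}

Let $Z$ be the indicator of the event $X=\omega$. For binary variables, $Z$ is the product $X_1X_2\cdots X_n$.

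\begin{thm}\label{thm_one}
Almost every $P\in\Delta$ is the only law of $\Delta$ having its values of the $N$ entropies $(H_a)_{a\in E^*}$ and $H(Z)$.
\end{thm}

\begin{proof}
Over the complement of the compact null set $\cH(C)$, the map $\cH$ is a proper local diffeomorphism. Cover this complement by countably many open balls contained in it. Over such a ball $V$, the fibres are given by finitely many disjoint analytic sections. Take two of them, $P(y)$ and $Q(y)$. They give the same $H(Z)$ exactly when
\[
\big(Q(\omega)-P(\omega)\big)\big(Q(\omega)+P(\omega)-1\big)=0.
\]
Let $T=Q\circ\cH$, restricted to a box in $P(V)$; it is a transition with $L=E^*$. If the first factor vanished identically on $V$, Lemma \ref{descent}(2) would make $T$ the identity, whereas the sections are disjoint. If the second did, Lemma \ref{descent}(1) would give $P(\omega)+P(\pi\omega)=1$ on an open set, which is impossible since $N\geq4$. So the product vanishes on a null subset of $V$ only. The union of these countably many null sets and of $\cH(C)$ has a null preimage, outside which the conclusion holds.
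\end{proof}

To count the laws in a fibre, we need the same kind of rigidity on the facet $P(\omega)=0$.

\begin{lemma}\label{facet}
Let $T$ be a transition with $L=E^*\setminus\{\omega\}$. For $s\in U$, complete $s$ and $T(s)$ by $s_\omega=0$. Suppose that this gives laws $P$ and $Q$ which are positive outside $\omega$ and satisfy $H(P)=H(Q)$. Then $T$ is the identity.
\end{lemma}

\begin{proof}
Put $t_i=s_{\omega-e_i}$ for $i\in[n]$, and freeze the other coordinates. The points $\omega-e_i$ are the maximal elements of $L$. By \eqref{local}, $T_{\omega-e_i}=\tau_i(t_i)$, and the other components of $T$ are constant. By \eqref{masses}, $P(x)$ contains $t_i$ with coefficient $0$ or $\pm1$, and $Q(x)$ contains $\tau_i$ with the same coefficient. A mass $P(x)$ containing two different $t_i$ has $x\in B_\omega$, and
\begin{equation}\label{cornermass}
P(\omega-e_J)=\text{constant}+(-1)^{|J|-1}\sum_{i\in J}t_i.
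\end{equation}
Let $b=\omega-e_{[n]}$. Then $p=P(b)$ and $q=Q(b)$ are the only masses that involve all the $t_i$.

Apply $\partial_{t_1}\cdots\partial_{t_n}$ to $H(P)=H(Q)$. As $\phi^{(n)}(t)$ is a non-zero multiple of $t^{1-n}$, we get
\begin{equation}\label{product}
\prod_i\tau_i'=(q/p)^{n-1}.
\end{equation}
Take logarithms of absolute values and apply $\partial_{t_i}\partial_{t_j}$ with $i\neq j$. This gives $\tau_i'\tau_j'=(q/p)^2$. Multiplying over all pairs $i<j$ gives $(\prod_i\tau'_i)^{n-1}=(q/p)^{n(n-1)}$. Comparison with \eqref{product} yields $(q/p)^{n-1}=1$. Thus $q=p$, and by differentiation $\tau_i'=1$. These identities hold for all values of the frozen coordinates.

Now vary a single $t_i$. The masses of $P$ and $Q$ that move are positive and move at unit speed. Each point of $B'=B_\omega\setminus\{\omega\}$ has a moving mass for some $i$. Lemma \ref{poles} and the selection principle give a map $\pi:B'\to E\setminus\{\omega\}$ with $Q(x)=P(\pi x)$ on $U$, and we may take $\pi b=b$. The sum
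\[
\sum_{x\in B'}P(\pi x)=Q(B_\omega)
\]
equals $T_b$, or $1$ if $b=0$, so it depends only on $P_b$. Moving mass between two points of $B'$ does not change $P_b$. Hence all points of $B'$ have the same number of preimages under $\pi$. This number is at least one because $\pi b=b$, so $\pi$ is a permutation of $B'$.

Finally $Q(\omega-e_i)=\tau_i(t_i)$ involves no $t_j$ with $j\neq i$. By \eqref{cornermass}, $\pi$ must fix $\omega-e_i$. So $T_{\omega-e_i}=s_{\omega-e_i}$ for every $i$, and Lemma \ref{descent}(2) concludes.
\end{proof}

\subsection{The generic values of the ambiguity}

Let $G$ be the group of order $2^n$ generated by the exchanges of the two largest values of each $E_i$. It preserves every $H_a$, and it acts simply transitively on $B_\omega$.

\begin{thm}\label{thm_values}
An integer $M$ is the value of $A$ on a non-empty open subset of $\Delta$ if and only if $M=2^nm$ for an integer $m$ with $1\leq m\leq2^{N-1-n}$.
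\end{thm}

\begin{proof}
The laws fixed by some non-trivial element of $G$ form a null set. Hence, for almost every $P$, the group acts freely on the fibre of $P$, and $2^n$ divides $A(P)$. With Theorem \ref{thm_coord}, this proves necessity.

For sufficiency we construct a fibre of maximal size, and then lower the total entropy so that its orbits leave the simplex one at a time. Put $L=E^*\setminus\{\omega\}$ and $\cH'=(H_a)_{a\in L}$. Let $R$ be the positive product law with coordinates $r_a=2^{-(a_1+\dots+a_n)}$, and let $r'=(r_a)_{a\in L}$. Every corner mass of $R_a$ equals $r_a$, so all the $\lambda_a$ vanish at $R$.

\emph{Step 1: the last coordinate.} For $s\in\RR^L$ near $r'$, the laws with these coordinates form a segment $\ell(s)$, parametrized by $s_\omega$. Its interior consists of positive laws. At one end the smallest even mass of $B_\omega$ vanishes, and at the other end the smallest odd mass does. The masses outside $B_\omega$ stay positive, and the ends depend continuously on $s$.

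By \eqref{deriv}, $H_\omega$ is strictly concave on $\ell(s)$, and its maximum on $\ell(r')$ is at $R$. So there are a number $y^*$ and a neighbourhood $U'$ of $r'$ such that, for $s\in U'$, the maximum of $H_\omega$ on $\ell(s)$ exceeds $y^*$ and its values at both ends are below $y^*$. For $y_\omega<y^*$ it follows that
\begin{equation}\label{count}
\#\{P\in\ell(s):H_\omega(P)=y_\omega\}=\#\{\text{ends }P\text{ of }\ell(s):H_\omega(P)\leq y_\omega\}.
\end{equation}

\emph{Step 2: all signs occur.} List $L$ as $a^1,\dots,a^{N-2}$, compatibly with its order. We claim that for every $k$ and every small $\eta>0$ there are $y_1,\dots,y_k$ with the following property. The equations $H_{a^j}=y_j$, $j\leq k$, which involve only the first $k$ coordinates, have solutions within $\eta$ of $(r_{a^j})_{j\leq k}$ that realize all $2^k$ patterns of strict signs of the $\lambda_{a^j}$. Distances are in the maximum norm.

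The case $k=0$ is empty. For the inductive step, fix the first $k-1$ coordinates at their values for $R$. Then $H_{a^k}$ is strictly concave in the $k$th coordinate, with its maximum at $r_{a^k}$. Choose $y_k$ below this maximum and above the two values at $r_{a^k}\pm\eta$. These strict inequalities persist when the first $k-1$ coordinates move by less than some $\eta'<\eta$. Apply the claim for $k-1$ with $\eta'$. Each of its solutions extends in two ways, with opposite strict signs of $\lambda_{a^k}$. This proves the claim.

Take $k=N-2$. The inverse function theorem gives a ball $V\subset\RR^L$ and analytic local inverses $s^\sigma:V\to U'$ of $\cH'$, one for each $\sigma\in\{\pm\}^L$, whose values are regular points with signs $\sigma$. By Theorem \ref{thm_coord}, for $y\in V$, the laws of $\Delta$ with $\cH'=y$ are \emph{exactly} the points of the $2^{N-2}$ disjoint segments $\ell(s^\sigma(y))$.

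\emph{Step 3: the ends.} The difference of two masses of $B_\omega$ of the same parity is a non-zero affine function on $\RR^L$. The maps $s^\sigma$ are diffeomorphisms onto their images. Replacing $V$ by a smaller ball, we may thus assume that no such difference vanishes at any $s^\sigma(y)$. Each of the $2^{N-1}$ ends then has exactly one zero mass, located at a point of $B_\omega$ that does not depend on $y$.

The ends are the laws with $\cH'=y$ that have a zero mass, so $G$ permutes them. Each orbit has $2^n$ elements, exactly one of which vanishes at $\omega$. There are $K=2^{N-1-n}$ such representatives. They are the laws $(s^\sigma(y),0)$ for $K$ distinct values of $\sigma$, and their total entropies $f_1(y),\dots,f_K(y)$ are analytic on $V$.

These $K$ functions are pairwise distinct. Indeed, if those of $\sigma\neq\sigma'$ coincided, Lemma \ref{facet} would apply to $T=s^{\sigma'}\circ\cH'$ on a box in $s^\sigma(V)$. Then $T$ would be the identity, although it changes a sign. After shrinking $V$ again and renumbering, we have on $V$
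\[
f_1<f_2<\dots<f_K<f_{K+1}:=y^*.
\]
By \eqref{count}, every point of the non-empty open set $\{(y,y_\omega):y\in V,\ f_m(y)<y_\omega<f_{m+1}(y)\}$ has exactly $2^nm$ preimages under $\cH$. The preimage of this set is the required open subset of $\Delta$.
\end{proof}

\begin{remark}
For two bits we recover the values $4$ and $8$ of \cite{BTBG}. For three bits the generic values are $8,16,24,\dots,128$. For any number of bits, the bound $2^{2^n-1}$ is attained on an open set, and there is another open set of laws that their landscape determines up to relabelling.
\end{remark}

\subsection{The ambiguity of a typical binary law}

From now on the variables are binary, so that $N=2^n$, and $P$ is drawn uniformly from $\Delta$. Put
\[
\kappa=\tfrac12\ln(2e/\pi)=0.2742\ldots,\qquad e^\kappa=1.3154\ldots
\]

\begin{thm}\label{thm_typical}
There are absolute constants $c_1,c_2>0$ such that, with probability tending to one as $n\to\infty$,
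\[
A(P)\geq\exp\big((\kappa-c_1n^{-1/2})\,2^n\big),
\]
and the fibre of $P$ contains at least $\exp(2^n/6)$ laws at mutual total variation distances at least $c_2$.
\end{thm}

Write $\langle\cdot\rangle$ for the uniform average over $x\in E$, and $\chi_I(x)=\prod_{i\in I}(2x_i-1)$. Let $P_I$ be the marginal on $I$, and $D_I=|I|\ln2-H(X_I)$. For $I\neq\emptyset$ put
\[
g_I=\sqrt N\sum_xP(x)\chi_I(x),\qquad
z_I=2N\sum_{J\subset I}(-1)^{|I\setminus J|}D_J,\qquad
h_I=\sqrt N\,\langle\chi_I\ln P_I\rangle=\sqrt N\,2^{-|I|}\lambda_{e_I}.
\]
The vector $z$ is an invertible affine function of $\cH$, and $z_I=2N(-1)^kI_k(X_I)$ when $k=|I|\geq2$.

The $g_I$ are affine coordinates on $\Delta$, in which $2^{|I|}P_I=1+N^{-1/2}\sum_{\emptyset\neq J\subset I}g_J\chi_J$. Hence the Jacobian matrix of $g\mapsto z$ is triangular, with diagonal entries $2h_I$. The Euclidean volume of $\Delta$ is $\sqrt N/(N-1)!$, and $P\mapsto g$ multiplies lengths by $N$. So the volume of $\Delta$ in the coordinates $g$ is
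\begin{equation}\label{volume}
v=N^{N+1/2}/N!\sim e^N/\sqrt{2\pi}.
\end{equation}

Near the uniform law one has $z_I\approx g_I^2$; see Han \cite{Han80}, and Menesse and colleagues \cite{Menesse} for the full expansion on the domain $\max_x|NP(x)-1|\leq1$. A typical law lies outside that domain. The next proposition, proved in Section \ref{methods}, shows that the approximation still holds on most faces. Call $I$ \emph{good} for $P$ if
\[
|z_I-g_I^2|\leq n^{-5},\qquad|h_I-g_I|\leq n^{-5},\qquad|g_I|\geq n^{-2}.
\]

\begin{propos}\label{typicalset}
The set $\cT$ of positive laws with the following properties has probability tending to one:
\begin{itemize}
\item[(a)] at most $Nn^{-3/2}$ faces are not good;
\item[(b)] $|h_I|\geq N^{-2}$ for every face;
\item[(c)] $\sum_Ig_I^2\leq N(1+1/n)$ and $\langle(NP)^3\rangle\leq7$;
\item[(d)] at most $0.009N$ faces have $|g_I|<0.01$.
\end{itemize}
\end{propos}

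\begin{proof}[Proof of Theorem \ref{thm_typical}]
Consider the probability density on $\RR$
\[
\gamma(t)=\Big(1-\frac1n\Big)\frac{e^{-t/2}}{\sqrt{2\pi t}}\,\mathbf1_{t>0}+\frac1{n\pi(1+t^2)},
\]
and put $W(P)=\prod_I2|h_I|\gamma(z_I)$. Let $P\in\cT$. On a good face we have $z_I>0$ and $|h_I|/\sqrt{z_I}\geq1-O(1/n)$, so that
\[
\ln\big(2|h_I|\gamma(z_I)\big)\geq\tfrac12\ln(2/\pi)-\tfrac12g_I^2-O(1/n).
\]
On any face, $|z_I|\leq2nN^2\leq N^3$. With (b), this bounds the same logarithm from below by $-O(n)$. Summing over the faces and using (a), (c) and \eqref{volume}, we find an absolute constant $c>0$ such that
\begin{equation}\label{weight}
vW(P)\geq\exp\big((\kappa-cn^{-1/2})N\big)\qquad(P\in\cT).
\end{equation}

Let $\mathcal B$ be the set of $P\in\cT$ whose fibre has at most $M$ points in $\cT$. The change of variables formula with multiplicities gives
\[
\int_{\mathcal B}W\,dg=\int_{\RR^{N-1}}\#\{P\in\mathcal B:z(P)=t\}\prod_I\gamma(t_I)\,dt\leq M.
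\]
The uniform probability on $\Delta$ is $dg/v$. Take $M=\exp((\kappa-2cn^{-1/2})N)$. By \eqref{weight}, the probability of $\mathcal B$ is at most $\exp(-cNn^{-1/2})$. So, with probability tending to one, the fibre of $P$ has more than $M$ points in $\cT$. This is the first assertion.

By Theorem \ref{thm_coord} these points have distinct sign vectors. A Hamming ball of radius $N/50$ contains at most $e^{N/10}$ sign vectors, since the law $(1/50,49/50)$ has entropy less than $1/10$. As $\kappa-1/10>1/6$, a greedy choice gives, for large $n$, at least $e^{N/6}$ points whose sign vectors differ pairwise in more than $N/50$ places.

Let $Q,Q'$ be two of them. On a good face, $g_I$ has the sign of $h_I$, which is $\sigma_{e_I}$. By (a) and (d), for large $n$, at least $N/100$ faces satisfy $|g_I(Q)-g_I(Q')|\geq0.01$. Put $f=N|Q-Q'|$. Parseval's identity gives $\langle f^2\rangle\geq10^{-6}$, and (c) gives $\langle f^3\rangle\leq14$. By the Cauchy--Schwarz inequality,
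\[
\sum_x|Q(x)-Q'(x)|=\langle f\rangle\geq\langle f^2\rangle^2/\langle f^3\rangle\geq10^{-12}/14.\qedhere
\]
\end{proof}

\section{Discussion}

For every finite alphabet, information coordinates lose at most one sign per dimension. The positivity of the law decides which sign vectors are compatible with given entropies. This resembles one-dimensional phase retrieval for non-negative signals, where Beinert showed that both uniqueness and maximal ambiguity occur on sets of positive measure \cite{Beinert}. For entropies, Theorem \ref{thm_values} gives the two extremes and every intermediate value allowed by symmetry.

For data analysis, Theorems \ref{thm_one} and \ref{thm_typical} should be read together. The complete landscape of a typical binary law is shared by doubly exponentially many well separated laws, so it does not serve as a substitute for the law. One further entropy distinguishes them in principle. That statement concerns exact values, as does Theorem \ref{thm_split}; we make no claim about the precision or the sample size they require.

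For typical binary laws, $2^{-n}\ln A(P)$ is now confined between $\kappa-o(1)$ and $\ln2$. We have not determined whether it converges, nor whether $\kappa$ is the best constant.

\section{Methods: estimates for a random law}\label{methods}

\subsection{Exponential representation}

Write $P(x)=\xi_x/(N\bar\xi)$, where the $\xi_x$ are independent exponential variables of mean one and $\bar\xi=\langle\xi\rangle$. Expectations and the norm $\|\cdot\|_2$ refer to $\xi$. Put
\[
\zeta_I=\sqrt N\langle\xi\chi_I\rangle=\bar\xi g_I,\qquad\text{so that}\quad\EE\zeta_I^2=1.
\]
Let $1+u_J(x)$ be the mean of $\xi$ over the cell $\{x':x'_J=x_J\}$, which has $m=N2^{-|J|}$ points. Then $2^{|J|}P_J=(1+u_J)/\bar\xi$. For fixed $x$, the variable $u=u_J(x)$ is centred, and its $j$th cumulant is $(j-1)!\,m^{1-j}$ for $j\geq2$. Hence
\[
\EE u^3=2m^{-2},\quad\EE u^4=3m^{-2}+6m^{-3},\quad\EE u^5=O(m^{-3}),\quad\EE u^{2j}=O_j(m^{-j}).
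\]
For $m\geq5$ we also have $\EE(1+u)^{-4}=m^4/((m-1)\cdots(m-4))=O(1)$.

Define $\psi(u)=\phi(1+u)-u-u^2/2$. Uniformly on $u\geq-1$, we have $\psi(u)=-u^3/6+u^4/12-u^5/20+O(u^6)$. Therefore
\begin{equation}\label{meanpsi}
\EE\psi(u)=-\frac1{12m^2}+O(m^{-3}).
\end{equation}
Moreover $\psi'(u)=\ln(1+u)-u=-u^2/2+\theta(u)$, where $\theta(u)=\int_0^ut^2(1+t)^{-1}dt$. Since $|\theta(u)|\leq|u|^3(1+(1+u)^{-1})$, the Cauchy--Schwarz inequality gives, for $m\geq5$,
\begin{equation}\label{theta}
\|\theta(u)\|_2=O(m^{-3/2}),\qquad\|\psi'(u)\|_2=O(m^{-1}).
\end{equation}

We shall use the Poincar\'e inequality for independent exponential variables: for a smooth square integrable function $F$ on $(0,\infty)^E$,
\begin{equation}\label{poincare}
\operatorname{Var}F(\xi)\leq4\sum_x\EE\,(\partial F/\partial\xi_x)^2.
\end{equation}
It is the inequality for products of two-sided exponential laws \cite{BL}, applied to functions even in each variable.

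\subsection{Quadratic approximation of the mutual informations}

\begin{lemma}\label{approx}
Uniformly over the faces with $1\leq|I|\leq0.51n$, as $n\to\infty$,
\[
\|\bar\xi z_I-\zeta_I^2\|_2+\|h_I-\zeta_I\|_2=O(N^{-0.01}).
\]
\end{lemma}

\begin{proof}
Let $k=|I|$. All the cells below have at least $N^{0.49}$ points, so \eqref{theta} applies for large $n$. Write $\delta[F_J]=\sum_{J\subset I}(-1)^{|I\setminus J|}F_J$. Then $\delta[\alpha^{|J|}]=(\alpha-1)^k$; in particular $\delta$ kills the terms independent of $J$. We have
\[
\bar\xi D_J=\langle\phi(1+u_J)\rangle-\phi(\bar\xi),\qquad
\langle u_J\rangle=\bar\xi-1,\qquad
\langle u_J^2\rangle=(\bar\xi-1)^2+\frac1N\sum_{\emptyset\neq K\subset J}\zeta_K^2.
\]
M\"obius inversion gives
\[
\bar\xi z_I=\zeta_I^2+2N\rho,\qquad\text{where }\rho=\delta[\langle\psi(u_J)\rangle].
\]
By \eqref{meanpsi},
\begin{equation}\label{meanrho}
\EE\rho=-\frac{3^k}{12N^2}+O(9^kN^{-3}).
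\end{equation}

For the variance, fix $x$ and differentiate:
\[
N\frac{\partial\rho}{\partial\xi_x}=\delta[\psi'(u_J(x))]=-\tfrac12\delta[u_J(x)^2]+\delta[\theta(u_J(x))].
\]
By \eqref{theta} and the triangle inequality, the last term has norm $O(\beta^kN^{-3/2})$, where $\beta=1+2^{3/2}$.

In the first term we must use the cancellations. Write $u_J(x)=v_J\cdot(\xi-1)$, where $v_J$ is the uniform probability vector on the cell of $x$. Then $v_J\cdot v_K=2^{|J\cap K|}/N$. Thus $\delta[u_J(x)^2]$ is a quadratic form in $\xi-1$, whose matrix $S=\delta[v_Jv_J^{\mathsf T}]$ satisfies
\[
\tr S=\frac1N,\qquad
\tr S^2=\frac1{N^2}\sum_{J,K\subset I}(-1)^{|J|+|K|}4^{|J\cap K|}=\frac{3^k}{N^2}.
\]
The variables $\xi_{x'}-1$ are independent and centred, with variance $1$ and fourth moment $9$. So
\[
\|\delta[u_J(x)^2]\|_2^2=(\tr S)^2+2\tr S^2+6\sum_{x'}S_{x'x'}^2\leq9\cdot3^kN^{-2}.
\]
Combining these bounds with \eqref{poincare} and \eqref{meanrho}, we obtain
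\[
N\|\rho\|_2=O\Big(\frac{3^k}N+\frac{9^k}{N^2}+\Big(\frac{3^k}N\Big)^{1/2}+\frac{\beta^k}N\Big).
\]
Now $\log_23<1.585$ and $\log_2\beta<1.937$. For $k\leq0.51n$ this gives $3^k\leq N^{0.81}$ and $\beta^k\leq N^{0.99}$, and the first estimate follows.

For the second, $h_I-\zeta_I=\sqrt N\langle\chi_I\psi'(u_I)\rangle$. The average runs over $2^k$ independent, identically distributed variables, one per cell, with as many positive as negative signs. It is therefore centred, and by \eqref{theta} its variance is $O(2^{-k}(2^k/N)^2)$. Hence $\|h_I-\zeta_I\|_2^2=O(2^k/N)=O(N^{-0.49})$.
\end{proof}

\subsection{Proof of Proposition \ref{typicalset}}

(a) Let $1\leq|I|\leq0.51n$. By Chebyshev's inequality, outside an event of probability $O(N^{-0.01})$, the two differences in Lemma \ref{approx} are at most $N^{-0.005}$ in absolute value, $|\bar\xi-1|\leq N^{-1/3}$, and $|\zeta_I|\leq N^{1/12}$. Since $g_I=\zeta_I/\bar\xi$, the first two conditions of goodness then hold for large $n$.

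The variable $(1+g_I/\sqrt N)/2$ has the Beta$(N/2,N/2)$ law, whose density is $O(\sqrt N)$. So $g_I$ has a uniformly bounded density, and the third condition fails with probability $O(n^{-2})$. By Hoeffding's inequality, the proportion of faces with $|I|>0.51n$ is exponentially small in $n$. The expected number of faces that are not good is thus $O(Nn^{-2})$, and Markov's inequality gives (a).

(b) With $k=|I|$ and $m=N2^{-k}$, the variable $\lambda_{e_I}$ is a signed sum of logarithms of independent Gamma$(m)$ variables. One such logarithm has density at most $m^me^{-m}/\Gamma(m)\leq\sqrt m$, and so has the sum. The density of $h_I$ is then at most $2^k\sqrt{m/N}\leq\sqrt N$. By a union bound, (b) fails with probability at most $2N^{-1/2}$.

(c) Parseval's identity gives $\sum_Ig_I^2=N(\langle\xi^2\rangle/\bar\xi^2-1)$, and we have $\langle(NP)^3\rangle=\langle\xi^3\rangle/\bar\xi^3$. The averages $\bar\xi$, $\langle\xi^2\rangle$, $\langle\xi^3\rangle$ have means $1,2,6$ and variances $O(1/N)$. Chebyshev's inequality gives (c).

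(d) For distinct non-empty $I,J$, the pair $(\chi_I,\chi_J)$ takes each of its four values $N/4$ times. So the law of $(g_I,g_J)$ does not depend on the pair, and by the central limit theorem it tends to the standard Gaussian law of the plane. The proportion of faces with $|g_I|<0.01$ therefore has a variance tending to zero, and a mean tending to a limit at most $0.02/\sqrt{2\pi}<0.008$. This gives (d).\qed

\section*{Abbreviations}

\begin{tabular}{@{}ll}
$H_a$ & Joint entropy of the variables truncated at $a$\\
$I_k$ & Mutual information of $k$ variables\\
$\cH$ & Entropy map $(H_a)_{a\neq0}$\\
$A(P)$ & Number of laws with the same image as $P$ under $\cH$
\end{tabular}

\end{document}
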